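# Learning and Convergence to Lindahl in Local Aggregate Games on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a learning process for continuous games on a network, in which each agent only observes whether her own payoff has gone up. All agents simultaneously try raising their action by the same small percentage. Those who gain keep the increase, and the others cut back. Payoffs depend on own action and on a weighted sum of neighbors' actions, actions lie in compact intervals of positive numbers, and preferences satisfy a condition implied by smooth strict convexity. We show that on every undirected network, with suitably decreasing steps, play converges globally to the set of Lindahl equilibria, and generically to a single one. These equilibria are Pareto efficient when externalities have a common sign. No complementarity, gross substitutability or smallness of interactions is needed, because all these games turn out to have a potential for Lindahl equilibrium. With a suitable constant step, the equilibrium gap, averaged over rounds and agents, is below $\varepsilon$ after $O(\varepsilon^{-2})$ rounds. The constant depends only on the range of actions and on an elasticity bound. By contrast, approximate Nash equilibrium is PPAD-hard in the same class. Finally, on a strongly connected directed network, convergence holds for all such preferences if and only if the weights are symmetric up to rescaling.

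## 1 Introduction

This paper asks what agents on a network end up playing when they know neither their payoff function nor who their neighbors are. Bervoets, Bravo and Faure (2016, 2020), hereafter BBF, gave one answer. Their agents toss independent coins, try a small move in the direction drawn, and adjust in proportion to the change in payoff. Under suitable conditions, this leads to Nash equilibrium in ordinal potential games and in games with strategic complements. Their leading application is to *local aggregate games*, where payoffs depend on own action and on a weighted sum of neighbors' actions. To obtain a potential, they need symmetric weights, and best responses that all slope in the same direction.

We show that minimal information also supports a very different outcome, and that convergence to it needs no restriction on slopes. This outcome is the Lindahl equilibrium: the allocation that would arise if every externality were traded at a personalized price.

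The process is as follows. We keep the two stages of BBF and remove the coin. In the exploration stage, every agent raises her action by a small percentage. In the updating stage, she keeps the increase if her payoff went up. Otherwise she moves below her former action by the same percentage. An agent whose environment is fixed finds her best response in this way. When all agents use the rule, with a common clock and common step sizes, each of them unknowingly evaluates a proportional change in everybody's action.

It is easy to see that the rest points of such a process should be Lindahl equilibria. The difficulty is stability. These are competitive equilibria, for which classical global stability results need assumptions such as gross substitutability (Arrow et al., 1959), and price adjustment can otherwise cycle (Scarf, 1960). We only assume that actions lie in compact intervals of positive numbers, and that payoffs are single-peaked along rays, with a Lipschitz peak. Smooth strictly convex preferences have this property.

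Our main result is that, in every such local aggregate game on an undirected network, the process converges globally to the set of Lindahl equilibria, and generically to a single one (Theorem 1). Some agents may see actions as complements and others as substitutes. Income effects may be arbitrarily strong. If externalities have a common sign, every limit point is Pareto efficient (Theorem 3). Thus neighbors provide a local public good efficiently without prices or messages, and firms that test their prices in this way reach the frontier of their profits.

Our second result is that learning does not slow down in large networks. The gap to equilibrium, averaged over rounds and over agents in proportion to their degrees, is below $\varepsilon$ after $O(\varepsilon^{-2})$ rounds (Theorem 2). The constant depends only on the range of actions and on an elasticity of supply, and the bound tolerates a small fraction of arbitrary mistakes. In the same class of games, finding an approximate Nash equilibrium is PPAD-hard (Theorem 4).

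Last, we identify the role of the network. Among strongly connected directed networks, the process converges for all preferences exactly on those whose weights are symmetric up to rescaling (Theorem 5).

### Related Literature

Payoff-based learning in continuous games has mostly been directed at Nash equilibrium, under a potential, complementarity or monotonicity assumption. Besides BBF, see Bravo et al. (2018) and, for ordinal feedback, Barakat (2026).

The idea that simultaneous experiments favor cooperation is not new. Huck et al. (2004) show that a trial and error rule with fixed steps leads to collusion in symmetric Cournot markets, and BBF (2020) discuss why that outcome differs from theirs. Hansen et al. (2021) trace algorithmic collusion to correlated experiments. Wu and Zeevi (2026) stress that such outcomes depend on symmetric exploration. The closest convergence theorem that we know is due to Light and Wang (2026), who prove that correlated price experiments lead to a conjectural variations equilibrium. They allow for noisy demand and partial correlation, which we do not model. However, their convergence conditions limit the strength of interactions, and resemble diagonal dominance when demand is linear. Marden et al. (2014) obtain efficiency in finite interdependent games, in the sense of stochastic stability, by a global random search.

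On the static side, Elliott and Golub (2019) characterize Lindahl outcomes on networks as the profiles at which no agent gains, to first order, from a proportional change in all actions. This is also the Kantian equilibrium of Roemer (2010); see Roemer and Silvestre (2021). The efficiency of these outcomes is known. Procedures that compute efficient or Lindahl allocations typically rely on a planner and on messages (Drèze and de la Vallée Poussin, 1971), or on special utilities, such as the linear ones of Kroer and Peters (2025).

We borrow from Dubey et al. (2006) the idea of building a potential by integrating reaction curves. Their construction requires monotone reactions, and ours does not. To our knowledge, both the potential below and the convergence results that follow from it are new.

Section 2 presents the model and Section 3 the convergence results. Section 4 deals with efficiency and with Nash equilibrium, and Section 5 with directed networks. Proofs are collected in the appendix.

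## 2 The model

### The Network

There are $N$ agents. The network is a matrix $G=(g_{ij})$ with $g_{ij}\ge0$ and $g_{ii}=0$. The degree of agent $i$ is $d_i=\sum_jg_{ij}$, and we assume $d_i>0$. We write $W=\sum_id_i$ and $\mu_i=d_i/W$. Until Section 5, the network is *undirected*: $g_{ij}=g_{ji}$.

### The Game

Agent $i$ chooses $x_i\in X_i=[a_i,b_i]$, with $0<a_i<b_i$, and $X=\prod_iX_i$. We choose units so that every $X_i$ is contained in $[1,R]$. Payoffs are
$$u_i(x)=v_i(x_i,\bar x_i),\qquad \bar x_i=\sum_jg_{ij}x_j,$$
where $v_i$ is defined on $X_i\times(0,\infty)$. The following assumption is maintained throughout.

**Hypothesis 1** *For every $i$ and $p>0$, there is $S_i(p)\in X_i$ such that $t\mapsto v_i(t,pt)$ is strictly increasing on $[a_i,S_i(p)]$ and strictly decreasing on $[S_i(p),b_i]$. The map $S_i$ is locally Lipschitz.*

We call $S_i$ the *supply curve* of agent $i$. It is the effort she would choose if each unit of it were matched by $p$ units from her neighbors. It need not be monotone.

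**Remark 1** *Hypothesis 1 holds if $v_i$ is $C^2$ and $t\mapsto v_i(t,pt)$ has a negative second derivative at each of its critical points in $X_i$. In particular, it holds for smooth strictly convex preferences, that is, when the Hessian of $v_i$ is negative definite on the kernel of its gradient.*

**Example 1** *The following payoffs satisfy the condition of Remark 1, with $r_i,c_i>0$.*

- *Local public goods (Bramoullé and Kranton, 2007): $v_i(s,y)=f_i(s+y)-c_is$, with $f_i''<0$.*
- *Linear complementarities (Ballester et al., 2006): $v_i(s,y)=r_is-s^2/2+sy$.*
- *Cournot competition: $v_i(s,y)=s(r_i-s/2-y)$.*
- *Price competition: $v_i(s,y)=(s-c_i)(r_i-s+y)$, with $a_i>c_i$.*

### The Learning Process

Let $(\delta_n)_{n\ge0}$ be a nonincreasing sequence of positive steps. The initial profile only has to leave room for the first experiment: $x_i^0\in[a_i,e^{-\delta_0}b_i]$. Round $n$ starts with the profile $x^n$ being played, and continues as follows.

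(i) Each agent $i$ plays $e^{\delta_n}x_i^n$. *(exploration stage)*

(ii) Each agent $i$ moves to *(updating stage)*
$$x_i^{n+1}=\begin{cases}\min\{e^{\delta_n}x_i^n,\ e^{-\delta_{n+1}}b_i\}&\text{if }u_i(e^{\delta_n}x^n)>u_i(x^n),\\ \max\{e^{-\delta_n}x_i^n,\ a_i\}&\text{otherwise.}\end{cases}\tag{1}$$

The minimum and the maximum keep all actions feasible. An agent uses one bit of feedback per round. We say that the steps are *standard* if $\sum_n\delta_n=\infty$ and $\sum_n\delta_n^2<\infty$, as with $\delta_n=\delta_0/(n+1)$.

### Equilibrium concept

The *rate of exchange* of agent $i$ at $x$ is $p_i(x)=\bar x_i/x_i$.

**Definition 1** *A profile $x$ is a Lindahl equilibrium if $x_i=S_i(p_i(x))$ for all $i$. The set of these profiles is denoted by $LE$.*

To recover the usual definition, let $i$ pay $j$ the price $g_{ij}x_i$ per unit of $j$'s action, with the sign reversed for harmful actions. At these prices, a profile $x'$ costs agent $i$ the amount $x_i\bar x_i'$ and earns her $\bar x_ix_i'$. Her budget is balanced when $\bar x_i'=p_i(x)x_i'$. So $x\in LE$ means that every agent demands $x$.

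We measure how far $x$ is from equilibrium by
$$z_i(x)=\log\frac{S_i(p_i(x))}{x_i},\qquad \Gamma(x)=\sum_i\mu_i|z_i(x)|.$$
The *gap* $\Gamma$ is continuous and vanishes exactly on $LE$.

On $X$, the rate $p_i$ lies in $J_i=[d_i/R,Rd_i]$. We fix a bound $L\ge1$ on the elasticity of supply:
$$|\log S_i(p)-\log S_i(q)|\le L\,|\log p-\log q|\qquad\text{for all }i\text{ and }p,q\in J_i .$$
In the Cournot game, for instance, $S_i(p)$ is the projection of $r_i/(1+2p)$ on $X_i$, so that $L=1$ on every network.

## 3 General convergence results

### 3.1 A potential

For $x\in(0,\infty)^N$, define
$$\Phi(x)=\sum_i\int_{d_i/R}^{p_i(x)}S_i(q)^2\,dq .$$
This function is constant along rays.

**Proposition 1** *If the network is connected, then $x$ is a critical point of $\Phi$ if and only if a positive multiple of $x$ is a Lindahl equilibrium.*

Two facts link $\Phi$ to the process. The first is that symmetry of $G$ gives, for all profiles $x$ and $x'$,
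$$\sum_ix_ix_i'\,\big(p_i(x')-p_i(x)\big)=\sum_i(x_i\bar x_i'-x_i'\bar x_i)=0.\tag{2}$$
Hence, to first order, the variation of $\Phi$ is $\sum_i(S_i^2-x_i^2)\,dp_i$.

The second is that an agent who wants to supply more raises her action at the highest rate that anyone uses. Her rate of exchange therefore cannot rise, whatever her neighbors do. Likewise, it cannot fall if she wants to supply less. Each term of the sum is thus nonpositive, regardless of the slope of $S_i$.

The potential does not move when all agents go in the same direction, so we add a correction:
$$V(x)=\frac{LR}{2W}\,\Phi(x)+\frac12\sum_i\mu_iz_i(x)^2 .$$

We also allow for errors. Agent $i$ makes a *mistake* in round $n$ if, instead of following (1), she moves to some other point of $[a_i,e^{-\delta_{n+1}}b_i]$ within a factor $e^{\delta_n}$ of $x_i^n$. She may have misread her payoff, or a neighbor may have skipped the experiment. Let $\eta_n$ be the sum of $\mu_i$ over the agents who make a mistake in round $n$. There are no mistakes unless we say so.

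**Lemma 1** *Let $C=22L^2R^5$. Then $0\le V\le C$ on $X$ and, in every round, with or without mistakes,*
$$V(x^{n+1})-V(x^n)\le-\delta_n\Gamma(x^n)+C\delta_n(\delta_n+\eta_n).$$

### 3.2 Results

To state genericity, we let the sizes of agents vary. For $\lambda\in(0,\infty)^N$, the *$\lambda$-rescaled game* has the same network, action sets $\lambda_iX_i$ and payoffs $v_i(s/\lambda_i,y/\lambda_i)$.

**Theorem 1** *Assume Hypothesis 1, an undirected network and standard steps.*

*a) From every initial profile, $\Gamma(x^n)\to0$, and the limit set of $(x^n)_n$ is a connected subset of $LE$.*

*b) If $LE$ is finite, then $(x^n)_n$ converges to a Lindahl equilibrium. For Lebesgue-almost every $\lambda$, this is the case in the $\lambda$-rescaled game.*

Since $\delta_n\to0$, the profiles played in the exploration stages have the same limit set. Note that every two-player game is a local aggregate game with $g_{12}=g_{21}=1$. The theorem therefore covers all two-player games that satisfy Hypothesis 1, however asymmetric.

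**Theorem 2** *Assume Hypothesis 1, an undirected network and a constant step $\delta$, and allow for mistakes. From every initial profile, and for every $T\ge1$,*
$$\frac1T\sum_{n<T}\Gamma(x^n)\le C\left(\frac1{\delta T}+\delta+\frac1T\sum_{n<T}\eta_n\right).$$
*In particular, with step $\delta=T^{-1/2}$ and no mistakes, the average gap is at most $2C/\sqrt T$.*

The bound depends on the game only through $L$ and $R$. It involves neither the number of agents nor the diameter or spectral gap of the network.

## 4 Efficiency, and a comparison with Nash

So far we have made no assumption on the sign of externalities. We now use the analogue of the symmetric externalities of BBF. Let $Y_i=[d_i/R,R^2d_i]$.

**Hypothesis 2** *On $X_i\times Y_i$, either every $v_i$ is strictly increasing in its second argument, or every $v_i$ is strictly decreasing in it.*

Define the *waste* at $x$ as the largest average gain from a Pareto improvement:
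$$\mathcal W(x)=\sup\Big\{\sum_i\mu_i\big(u_i(x')-u_i(x)\big):\ x'\in X,\ u_i(x')\ge u_i(x)\ \text{for all }i\Big\}.$$

**Theorem 3** *Assume Hypotheses 1 and 2 and an undirected network.*

*a) With standard steps, every limit point of the process is Pareto efficient in $X$.*

*b) Suppose that each $v_i$ is $C^1$, with $|\partial_1v_i|\le M$ and $1/M\le d_i|\partial_2v_i|\le M$ on $X_i\times Y_i$. Then $\mathcal W\le2R^3M^3\,\Gamma$ on $X$. Hence, with constant step $T^{-1/2}$, the average waste over the first $T$ rounds is at most $4CR^3M^3/\sqrt T$.*

Efficiency here concerns the players only. In the oligopoly examples, it means collusion.

One might suspect that these games are so simple that Nash equilibrium is also easy to reach. The next result shows that they are not. It is a reduction from a recent theorem of Bernasconi et al. (2026); see also Anagnostides et al. (2026). An $\varepsilon$-Nash equilibrium is a profile at which no agent gains more than $\varepsilon$ by deviating.

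**Theorem 4** *Computing an $\varepsilon$-Nash equilibrium, for $\varepsilon$ inverse polynomial in $N$, is PPAD-hard for games with the following properties. The network is undirected and unweighted, with degrees at most $4$. Each $X_i$ is $[1,2]$ and each $v_i$ is a strictly concave quadratic. The assumptions of Theorem 3 b) hold, with $L$ and $M$ bounded by absolute constants.*

In these games $\mu_i\ge1/(4N)$. By Theorem 2, our process therefore visits a profile with $|z_i|\le\varepsilon$ for *every* agent within $O(N^2/\varepsilon^2)$ rounds. No efficiently computable process has a polynomial guarantee for Nash equilibrium in this class, unless PPAD admits (randomized) polynomial-time algorithms.

## 5 Directed networks

We now drop the symmetry of $G$, and keep the process and Definition 1 unchanged.

**Definition 2** *A network is reversible if there are $\omega_i>0$ such that $\omega_ig_{ij}=\omega_jg_{ji}$ for all $i,j$.*

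For example, the network is reversible when agents care about the average action of their neighbors in an undirected graph.

**Theorem 5** *Let $G$ be strongly connected. The following statements are equivalent.*

*(i) $G$ is reversible.*

*(ii) In every game on $G$ that satisfies Hypothesis 1, for all standard steps and all initial profiles, the process converges to $LE$.*

*If $G$ is not reversible, there is such a game, with payoffs strictly concave in own action and negative externalities, in which the process stays bounded away from $LE$. This happens from a nonempty open set of initial profiles, for all standard steps with $\delta_0$ small enough.*

A network that is not reversible has a cycle along which influence is stronger in one direction than in the other. We choose payoffs so that a wave of adjustments travels around this cycle forever, however small the imbalance.

## 6 Conclusion

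On an undirected network, agents who run the same elementary experiment at the same time learn a Lindahl equilibrium of their local aggregate game. They do so whatever the slopes of their reactions, and in games where Nash equilibrium is computationally hard. Minimal information alone therefore does not single out Nash play.

Our results rely on a common clock and on common percentage steps, up to the mistakes allowed in Theorem 2. We do not claim that following the rule is optimal for a sophisticated agent. We also leave open the case of rules, such as that of Huck et al. (2004), in which synchronization has to emerge from play.

## Appendix

### A.1 Proof of results of Section 2

**Proof of Remark 1.** Fix $p_0$. The derivative of $t\mapsto v_i(t,p_0t)$ is strictly decreasing near each of its zeros. It therefore has at most one zero in $X_i$, and the map is single-peaked. If there is no zero, then $S_i$ is constant near $p_0$. Otherwise, the implicit function theorem continues the zero into a $C^1$ function of $p$, and near $p_0$ the supply $S_i$ is the projection of this function on $X_i$. ■

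### A.2 Proof of results of Section 3

**Proof of Proposition 1.** Differentiating, and using $g_{ij}=g_{ji}$,
$$x_i\frac{\partial\Phi}{\partial x_i}(x)=\sum_jg_{ij}x_ix_j\big(e^{2z_j(x)}-e^{2z_i(x)}\big).$$
If all these sums vanish, then the neighbors of an agent who maximizes $z_i$ also maximize it. By connectedness, $x$ is critical if and only if all the $z_i(x)$ equal some constant $c$. As $p_i(e^cx)=p_i(x)$, this means that $e^cx\in LE$. ■

**Proof of Lemma 1.** On $X$ we have $0\le\Phi\le R^3W$ and $|z_i|\le\log R$. Hence $0\le V\le LR^4\le C$.

Fix a round, and write $x,x',\delta,\eta$ for $x^n,x^{n+1},\delta_n,\eta_n$. Primes denote values at $x'$, and $S_i$ without an argument means $S_i(p_i)$. Let
$$\sigma_i=\log(x_i'/x_i),\qquad \pi_i=\log(p_i'/p_i)=\log(\bar x_i'/\bar x_i)-\sigma_i .$$
We have $|\sigma_j|\le\delta$ for all $j$. Since weights are nonnegative, $|\log(\bar x_i'/\bar x_i)|\le\delta$, and so $|\pi_i|\le2\delta$.

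*Step 1: directions.* Call $i$ *regular* if she makes no mistake and $|z_i|\ge2\delta$. The comparison in (1) is between the values of $t\mapsto v_i(t,p_it)$ at $x_i$ and at $e^\delta x_i$.

If $z_i\ge2\delta$, both points lie below the peak, and $e^\delta x_i\le e^{-\delta}S_i\le e^{-\delta_{n+1}}b_i$. If $z_i\le-2\delta$, both lie above the peak, and $e^{-\delta}x_i\ge S_i\ge a_i$. A regular agent therefore satisfies
$$\sigma_i=\delta\,\mathrm{sgn}(z_i),\qquad\text{and hence}\qquad z_i\pi_i\le0.\tag{3}$$

Set $\ell_i=0$ if $i$ is regular, and $\ell_i=|z_i|$ otherwise. Then
$$\sum_i\mu_i\ell_i\le2\delta+\eta\log R.\tag{4}$$

*Step 2: the potential.* By (2),
$$\Phi(x')-\Phi(x)=\sum_i\int_{p_i}^{p_i'}\big(S_i(q)^2-x_ix_i'\big)\,dq .$$
For $q$ between $p_i$ and $p_i'$, we have $|S_i(q)^2-S_i^2|\le4LR^2\delta$. Also $|x_ix_i'-x_i^2|\le R^2\delta$ and $|p_i'-p_i|\le2Rd_i\delta$. The $i$-th integral is thus at most
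$$(S_i^2-x_i^2)(p_i'-p_i)+10LR^3d_i\delta^2 .$$

By the mean value theorem in logarithmic coordinates, $(S_i^2-x_i^2)(p_i'-p_i)=c_id_iz_i\pi_i$ for some $c_i\in[2/R,2R^3]$. Using (3) for regular agents and $|\pi_i|\le2\delta$ for the others,
$$c_iz_i\pi_i\le-\frac2R|z_i\pi_i|+8R^3\delta\ell_i .$$
Therefore
$$\frac{LR}{2W}\big(\Phi(x')-\Phi(x)\big)\le\sum_i\mu_i\Big(-L|z_i\pi_i|+4LR^4\delta\ell_i\Big)+5L^2R^4\delta^2.\tag{5}$$

*Step 3: the correction.* The elasticity bound gives $|z_i'-z_i+\sigma_i|\le L|\pi_i|$. In particular,
$$|z_i'-z_i|\le3L\delta.\tag{6}$$
Moreover $-z_i\sigma_i\le-\delta|z_i|+2\delta\ell_i$, by (3) for regular agents and by $|\sigma_i|\le\delta$ for the others. Hence
$$\tfrac12(z_i'^2-z_i^2)=z_i(z_i'-z_i)+\tfrac12(z_i'-z_i)^2\le L|z_i\pi_i|-\delta|z_i|+2\delta\ell_i+5L^2\delta^2.\tag{7}$$

Multiply (7) by $\mu_i$, sum over $i$, and add (5). The terms in $|z_i\pi_i|$ cancel, which leaves
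$$V(x')-V(x)\le-\delta\,\Gamma(x)+6LR^4\delta\sum_i\mu_i\ell_i+10L^2R^4\delta^2 .$$
We conclude with (4). ■

**Proof of Theorem 1.**

Part a): Let $\Gamma_n=\Gamma(x^n)$. Summing the inequality of Lemma 1 gives $\sum_n\delta_n\Gamma_n\le C+C\sum_n\delta_n^2<\infty$. By (6),
$$|\Gamma_{n+1}^2-\Gamma_n^2|\le3L\delta_n(2\Gamma_n+3L\delta_n),$$
which is summable. So $\Gamma_n$ converges, and its limit is $0$ because $\sum_n\delta_n=\infty$. All limit points are thus in $LE$. The limit set is connected because $X$ is compact and $x^{n+1}-x^n\to0$.

Part b): A nonempty connected subset of a finite set is a point. Next, the $\lambda$-rescaled game satisfies Hypothesis 1, with supply curves $\lambda_iS_i$. Its equilibria are the solutions of $F(x)=\lambda$, where $F_i(x)=x_i/S_i(p_i(x))$.

The map $F$ is locally Lipschitz on $(0,\infty)^N$. When $\lambda$ ranges over a compact box, all solutions lie in a fixed compact box $Q\subset(0,\infty)^N$. By the area formula for Lipschitz maps (Evans and Gariepy, 1992),
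$$\int\#\big(F^{-1}(\lambda)\cap Q\big)\,d\lambda=\int_Q|\det DF|<\infty .$$
So there are finitely many solutions for almost every $\lambda$ in the box. Countably many such boxes cover $(0,\infty)^N$. ■

**Proof of Theorem 2.** Sum the inequality of Lemma 1 over $n<T$, use $0\le V\le C$, and divide by $\delta T$. ■

### A.3 Proof of results of Section 4

**Proof of Theorem 3.** Let $x,x'\in X$ satisfy $u_i(x')\ge u_i(x)$ for all $i$, and write $p_i=p_i(x)$. Set $E_i=\pm(\bar x_i'-p_ix_i')$, where $\pm$ is the sign of the externalities. By (2),
$$\sum_ix_iE_i=0.\tag{8}$$
Note that $\bar x_i'\in Y_i$, and that $p_it\in Y_i$ for all $t\in X_i$.

Part a): A limit point $x$ belongs to $LE$, so
$$v_i(x_i',\bar x_i')\ge u_i(x)\ge v_i(x_i',p_ix_i').$$
Thus $E_i\ge0$ for all $i$, and (8) forces $E_i=0$. Both inequalities are then equalities, so $x_i'$ maximizes $v_i(t,p_it)$. Hence $x'=x$.

Part b): The derivative of $t\mapsto v_i(t,p_it)$ is bounded by $2RM$, and $|S_i(p_i)-x_i|\le R|z_i(x)|$. Therefore
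$$v_i(x_i',p_ix_i')\le v_i\big(S_i(p_i),p_iS_i(p_i)\big)\le u_i(x)+2R^2M|z_i(x)|.$$
By the mean value theorem, $u_i(x')-v_i(x_i',p_ix_i')=\beta_iE_i/d_i$ for some $\beta_i\in[1/M,M]$. Hence
$$0\le u_i(x')-u_i(x)\le2R^2M|z_i(x)|+\beta_iE_i/d_i .$$
Multiply by $\mu_ix_i/\beta_i$ and sum. The last terms cancel by (8). Since $x_i/\beta_i\in[1/M,RM]$, we get $\mathcal W(x)\le2R^3M^3\Gamma(x)$. The final claim follows from Theorem 2. ■

**Proof of Theorem 4.** Bernasconi et al. (2026, Theorem 5.1) prove that the following problem is PPAD-hard for an accuracy $\varepsilon_0$ that is inverse polynomial in $K$. The input consists of signs $\tau_i\in\{-1,1\}$ and a polynomial
$$f(w)=\sum_{\{i,j\}\in E}q_{ij}w_iw_j+\sum_ic_iw_i$$
in $K$ variables. It is multilinear, its coefficients are in $[-1,1]$, and each variable appears in at most three monomials. One must find $w\in[0,1]^K$ such that
$$\tau_i\,\partial_if(w)\,(t-w_i)\le\varepsilon_0\qquad\text{for all }i\text{ and }t\in[0,1].\tag{9}$$

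*The game.* Create a main agent $i$ for each variable. Add a helper $i^*$ linked to $i$ only, and for each $\{i,j\}\in E$ a helper $ij$ linked to $i$ and $j$. All degrees are between $1$ and $4$. For each agent $k$, write $w_k=x_k-1$ and $\bar w_k=\bar x_k-d_k$. Define affine targets
$$B_{ij}(t)=\frac12+\frac{q_{ij}}8\,t,\qquad B_{i^*}(t)=\frac12+\frac{\tau_i-\sum_jq_{ij}}8\,t,\qquad B_i(t)=\tau_i(8t-4d_i+c_i),$$
and payoffs
$$v_k(s,y)=-\tfrac12\big(s-1-B_k(y-d_k)\big)^2-\tfrac12y^2+K_0y .$$

These are strictly concave quadratics with bounded coefficients. If $K_0$ is a large enough absolute constant, the assumptions of Theorem 3 b) hold with an absolute $M$. For $p\in J_k\subset[1/2,8]$, the second derivative along the ray is at most $-p^2\le-1/4$. So $L$ is an absolute constant as well.

*The reduction.* Let $\Pi$ be the projection on $[0,1]$. The best response of agent $k$ is $w_k=\Pi(B_k(\bar w_k))$. Since $\partial_{11}v_k=-1$, at an $\varepsilon$-Nash equilibrium every agent is within $\rho=\sqrt{2\varepsilon}$ of her best response.

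The targets of the helpers lie in $[0,1]$. If the helpers played them exactly, we would have $8\bar w_i-4d_i=\sum_jq_{ij}w_j+\tau_iw_i$. This gives $B_i(\bar w_i)=w_i+h_i$, where $h_i=\tau_i\partial_if(w)$. As $i$ has at most four helpers, the point $w_i^+=\Pi(w_i+h_i)$ satisfies $|w_i-w_i^+|\le33\rho$.

For $t\in[0,1]$, the projection inequality $(w_i+h_i-w_i^+)(t-w_i^+)\le0$ and the bound $|h_i|\le4$ give
$$h_i(t-w_i)\le(1+|h_i|)\,|w_i-w_i^+|\le165\rho .$$
Thus $\varepsilon=\frac12(\varepsilon_0/165)^2$ yields (9). ■

### A.4 Proof of results of Section 5

**Proof of Theorem 5.** Suppose $G$ is reversible. Replace $g_{ij}$ by $\omega_ig_{ij}$ and $v_i(s,y)$ by $v_i(s,y/\omega_i)$. This changes neither the payoffs $u_i$ nor $LE$, and Theorem 1 applies.

Suppose now that $G$ is not reversible. The normalization $X_i\subset[1,R]$ plays no role in what follows.

*Step 1: a cycle.* Call a directed cycle *balanced* if the product of its weights equals the product of the weights in the reverse direction. By Kolmogorov's criterion (Kelly, 1979), a strongly connected network whose cycles are all balanced is reversible. Take a shortest unbalanced cycle. Its length is at least $3$.

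This cycle has no chord. Indeed, a chord closes a shorter directed cycle with one part of it. That shorter cycle is balanced, so the reverse chord exists and closes a balanced cycle with the other part. Multiplying the two equalities would show that the original cycle is balanced.

Label the agents of the cycle $1,\dots,m$ if its length is odd, and $0,1,\dots,m$ if it is even. In both cases $m\ge3$ is odd. Orient it so that the product of the weights that agents put on their predecessors exceeds the product of those they put on their successors.

Below, $h$, $\varepsilon$ and $\delta_0$ are small numbers, chosen in this order. Constants in $O(\cdot)$ do not depend on them. Agents outside the cycle get $X_j=[\varepsilon,2\varepsilon]$ and $v_j(s,y)=s$.

*Step 2: reduction to an odd ring.* If agent $0$ is present, let $v_0(s,y)=s\big(1+(y-s)/2\big)$ and $X_0=[1/2,B]$. Here $B$ is a constant that exceeds $3+\bar x_0$ on the action sets defined in Step 3. Her experiment succeeds if and only if
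$$w:=x_0-\bar x_0<\frac2{1+e^{\delta_n}}.$$

For small $\delta_0$, the condition $|w-1|\le\varepsilon$ is preserved. Indeed, the bounds of $X_0$ do not bind, and $w$ changes by $O(\delta_0)$ in a round. If $w>1+\varepsilon/2$, she moves down and $w'\le e^{-\delta_n}w\le w$. If $w<1-\varepsilon/2$, she moves up and $w'\ge e^{\delta_n}w\ge w$. From now on we only consider profiles that satisfy this condition.

Substitute $x_0=1+\bar x_0+O(\varepsilon)$ if agent $0$ is present. For $i=1,\dots,m$, with indices now taken modulo $m$, we obtain
$$\bar x_i=c_i+\alpha_ix_{i-1}+\beta_ix_{i+1}+l_ix_i+O(\varepsilon).$$
All coefficients are nonnegative. The $\alpha_i$ and $\beta_i$ are the weights along the cycle, except that $\alpha_1=g_{10}g_{0m}$ and $\beta_m=g_{m0}g_{01}$ in the even case. Hence $\prod_i\alpha_i>\prod_i\beta_i$.

*Step 3: payoffs on the ring.* Since $m$ is odd, any $m$ positive numbers with product $1$ can be written as $\nu_{i+1}/\nu_{i-1}$, with $\nu_i>0$. We can therefore choose $\nu$ so that
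$$\theta_i:=\frac{\beta_i\nu_{i+1}}{\alpha_i\nu_{i-1}}<1\qquad\text{for all }i.$$
Fix $\gamma\in[3/4,1)$ with $\gamma\ge\max_i\theta_i$. Set $\kappa_i=\gamma-\theta_i$ and $A_i=\alpha_i\nu_{i-1}$. Give agent $i$ the action set $[\nu_ie^{-h},\nu_ie^h]$ and the payoff
$$v_i(s,y)=s\Big(r_i+\frac{k_is-y}2\Big),\qquad k_i=l_i+\frac{A_i\kappa_i}{\nu_i},\qquad r_i=c_i+A_i(1+\theta_i-\kappa_i)>0.$$

All payoffs in the game satisfy the condition of Remark 1. Subtracting $K_1y/s$ from each of them changes neither the process nor $LE$, because $y/s$ is constant along rays. For $K_1$ large, this makes payoffs strictly concave in own action on $X$, and makes externalities negative.

Write $x_i=\nu_ie^{h\zeta_i}$, with $\zeta_i\in[-1,1]$. The derivative of $i$'s payoff along her ray is
$$D_i=r_i+k_ix_i-\bar x_i=A_ih\,(\kappa_i\zeta_i-\zeta_{i-1}-\theta_i\zeta_{i+1})+O(h^2+\varepsilon).$$
The payoff change in her experiment has the sign of $D_i+O(\delta_0)$.

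Extend all indexed quantities to $\mathbb Z$ with period $m$, and define
$$\xi_j=(-1)^j\zeta_j,\qquad F_j=\xi_{j-1}+\kappa_j\xi_j+\theta_j\xi_{j+1}.$$
Then $\xi_{j+m}=-\xi_j$ and $(-1)^jD_j=A_jhF_j+O(h^2+\varepsilon)$. As $\gamma(2-\gamma)<1$, we can choose $H$ and $\rho>0$ such that
$$\gamma+\rho\le H,\qquad(2-\gamma)H+3\rho\le1.$$

In round $n$, each $\xi_j$ moves by at most $t_n=\delta_n/h$. Choose $h$, then $\varepsilon$, then $\delta_0$ so small that $t_n\le\rho$ and
$$F_j\ge\rho\quad\Longrightarrow\quad(-1)^jD_j>0,\quad\xi_j'\ge\xi_j,\quad\xi_j'\ge\min\{\xi_j+t_n,\,1-\rho\}.\tag{10}$$

*Step 4: the wave.* Suppose that $\xi_0,\dots,\xi_{m-1}\ge H$ in some round, so that $\xi_m\le-H$. We claim that $\xi_m$ later reaches $H$, and that $\xi_1,\dots,\xi_{m-1}\ge H$ up to and including the first round in which it does.

We argue by induction on rounds. As long as $\xi_1,\dots,\xi_{m-1}\ge H$ and $\xi_m<H$, we have $F_j\ge H-\gamma\ge\rho$ for $j=2,\dots,m$. By (10), $\xi_2,\dots,\xi_{m-1}$ do not decrease. Since $H+2\rho\le1$, the variable $\xi_m$ increases by exactly $t_n$.

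It remains to control $\xi_1$. Since $\xi_0=-\xi_m$, we have $F_1\ge\gamma H-\xi_m$. So (10) applies to $\xi_1$ while $\xi_m\le\gamma H-\rho$. When $\xi_m$ first exceeds this positive level, the steps $t_n$ have added up to at least $H\ge3/4$, and so $\xi_1\ge1-\rho$. From then until $\xi_m$ first reaches $H$, they add up to at most $(1-\gamma)H+2\rho$. During that time
$$\xi_1\ge1-(1-\gamma)H-3\rho\ge H.$$
Since $\sum_nt_n=\infty$, the claim follows.

We are then in the starting situation with indices shifted by one, and the argument repeats forever. In every round there is thus an index $j$ with $\xi_{j-1}\ge H\ge\xi_j$.

The profiles with this property, and with $|w-1|\le\varepsilon$ in the even case, form a compact set. On it $F_j\ge\rho$, so $(-1)^jD_j>0$, while $\xi_j<1$. The corresponding agent is not at the peak of her ray, so this set does not meet $LE$.

Finally, the argument applies to all initial profiles such that $\xi_0,\dots,\xi_{m-1}\in(H,1-\rho)$, outside agents play in $(\varepsilon,3\varepsilon/2)$, and $|w-1|<\varepsilon$ in the even case. These form a nonempty open set. ■
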